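# SHARP CONDITIONS FOR CONVERGENCE OF THE ITERATES OF A HYBRID PROJECTION SEMISMOOTH NEWTON ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection semismooth Newton algorithm (PSNA) of Wang and Chen for two-stage stochastic variational inequalities regularizes its Newton matrix by the residual norm $r$. Its global convergence theorem says that accumulation points are solutions. We study how far this can be improved for solvable problems with finitely many Lipschitz monotone scenario maps. If the first-stage set is polyhedral and the maps are semialgebraic, we prove that the whole sequence converges, without nonsingularity, uniqueness or boundedness assumptions. On polyhedra, bounded sequences also converge for maps definable in any o-minimal structure. Three constructions show that this is sharp. First, every sequence with strictly decreasing norms at most $1/2$ is the PSNA sequence of a $C^\infty$ convex problem, and the exact smoothness threshold on polytopes is quasianalyticity. Second, regularization by $r^\theta$ with any $\theta>1$ can destroy convergence for a semialgebraic map on a cube. Third, PSNA itself can fail to converge for a semialgebraic map under second-order cone constraints.

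**Key words.** stochastic variational inequalities, regularized semismooth Newton method, convergence of iterates, o-minimal structures, counterexamples

**AMS subject classifications.** 90C15, 90C33, 65K15

## 1. Introduction.

Let $\xi_1,\dots,\xi_\nu$ be scenarios with probabilities $p_\ell>0$. We consider the two-stage stochastic variational inequality (SVI)

$$-\sum_{\ell=1}^\nu p_\ell G(x,y_\ell,\xi_\ell)\in\mathcal N_D(x),\qquad -F(x,y_\ell,\xi_\ell)\in\mathcal N_{C(\xi_\ell)}(y_\ell),\quad \ell=1,\dots,\nu, \tag{1.1}$$

where $D\subseteq\mathbb R^n$ is closed and convex, each $C(\xi_\ell)$ is a polyhedron, and $\mathcal N$ denotes the normal cone. A selection $\hat y(x,\xi_\ell)$ of second-stage solutions reduces (1.1) to

$$-H(x)\in\mathcal N_D(x),\qquad H=\sum_{\ell=1}^\nu p_\ell\hat G_\ell,\qquad \hat G_\ell(x)=G(x,\hat y(x,\xi_\ell),\xi_\ell). \tag{1.2}$$

We call the $\hat G_\ell$ the scenario maps, and assume that they are Lipschitz and monotone.

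Wang and Chen [17] solve (1.2) by a hybrid projection semismooth Newton algorithm (PSNA). At an iterate with residual norm $r\le1$, it tries a Newton step regularized by $rI$. The step is kept if it reduces the residual by a fixed factor $\eta$. Otherwise extragradient steps produce that reduction.

Under a level-boundedness assumption, they prove that accumulation points are solutions [17, Theorem 3.2]. They obtain convergence of the sequence itself when only finitely many Newton steps are kept, or when the Newton matrices at an accumulation point are positive definite or P-matrices [17, Theorems 3.2, 3.3 and 4.5]. The matrix conditions force the solution to be unique. Progressive hedging, the method with which they compare PSNA, converges on solvable monotone problems without uniqueness [13]. We ask whether PSNA does too.

Earlier convergence proofs for related methods use safeguards or hypotheses that are absent here. Solodov and Svaiter [15] follow the Newton step by a projection that restores Fejér monotonicity. Themelis and Patrinos [16] accept steps on residual tests, but assume that the directions are bounded by a multiple of the residual. Li, Fukushima, Qi and Yamashita [12] analyze regularization by the residual under a local error bound, and Lee and Wright [11] recently treated generalized equations under Hölderian error bounds. These last two works concern regimes of superlinear convergence, which exclude even $H(x)=x^3$. The Kurdyka–Łojasiewicz framework [2, 10] allows arbitrary degeneracy, but needs a merit function that decreases by a fixed multiple of the squared step. On the negative side, Bolte and Pauwels [5] construct convex functions of any finite smoothness on which the Newton flow and several other methods do not converge.

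Our main contribution is to show that PSNA lies exactly on the boundary between convergence and nonconvergence. Write PSNA($\theta$) for the method with regularization $r^\theta$, so that PSNA(1) is the algorithm of [17]. For $\theta<1$, convergence follows from a standard summability argument. For $\theta=1$, that argument bounds the Newton step only by a constant. For solvable problems we prove the following.

- If $D$ is polyhedral and the scenario maps are semialgebraic, PSNA(1) converges R-linearly in the outer iteration count. If the maps are only locally definable, for instance analytic, every bounded PSNA(1) sequence converges (Theorem 3.2).
- For $C^\infty$ convex problems on a cube, PSNA(1) can follow any prescribed sequence with strictly decreasing norms at most $1/2$. A Denjoy–Carleman class guarantees convergence on polytopes if and only if it is quasianalytic (Corollaries 4.2 and 4.3).
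- For $\theta>1$ and $\eta\ge1/e$, there is a polynomial problem on a cube on which PSNA($\theta$) fails to converge from almost every starting point. For every $\eta$ there is a semialgebraic example with a nonconvergent sequence (Theorems 5.1 and 5.3).
- The polyhedron in Theorem 3.2 cannot be replaced by a general compact convex semialgebraic set (Theorem 5.4).

The positive result rests on an integral inequality for the Newton step, which to our knowledge is new. Its proof borrows Kurdyka's idea [10] of following an extremal definable curve. It also uses the chain rule of [4, 6], a relative of the semismoothness theorem of [3].

Section 2 proves the inequality, and section 3 derives convergence from it. Section 4 treats smooth problems, section 5 gives the semialgebraic counterexamples, and section 6 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_D$ is the projection onto $D$, and $\partial$ is Clarke's generalized Jacobian. We write $S$ for the solution set of (1.2), and put

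$$Q(x)=x-\Pi_D(x-H(x)),\qquad \mathcal H(x)=\sum_{\ell=1}^\nu p_\ell\,\partial\hat G_\ell(x).$$

Thus $S$ is the zero set of $Q$ in $D$. Positive (semi)definite matrices need not be symmetric.

## 2. Properties of the Newton subproblem.

In this section we bound the Newton step in terms of the residual. The following assumption is in force throughout. It follows from Assumptions 2.1 and 2.3 of [17] together with solvability.

**Assumption 2.1.** *Each $\hat G_\ell$ is monotone and $L_\ell$-Lipschitz on an open set $\mathcal D\supseteq D$, and $S\neq\emptyset$.*

Put $L=\sum_\ell p_\ell L_\ell$. Every $W\in\mathcal H(x)$ is positive semidefinite and has $\|W\|\le L$. Hence for $x\in D$ and $\epsilon>0$ there is a unique $d=d(x,W,\epsilon)$ with

$$-H(x)-(W+\epsilon I)d\in\mathcal N_D(x+d). \tag{2.1}$$

**Lemma 2.1.** *If $\tilde w\in\mathcal N_D(\tilde p)$, then*

$$\|x+d-\tilde p\|\le\epsilon^{-1}\|H(x)+(W+\epsilon I)(\tilde p-x)+\tilde w\|. \tag{2.2}$$

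*In particular, with $r=\|Q(x)\|$,*

$$\|d\|\le 2r+(1+L)r/\epsilon. \tag{2.3}$$

*Proof.* The operator $p\mapsto H(x)+(W+\epsilon I)(p-x)+\mathcal N_D(p)$ is strongly monotone with modulus $\epsilon$, and $x+d$ is its zero. This gives (2.2). For (2.3), take $\tilde p=x-Q(x)$ and $\tilde w=Q(x)-H(x)$. ∎

To improve (2.3) when $\epsilon=r$, we use o-minimal structures on the real field [7]. The semialgebraic sets form one such structure. A larger one contains all analytic functions restricted to compact boxes. Sets described by first-order formulas in definable data are definable, and this includes the graphs of Clarke Jacobians. We need four facts. For (D3) see [4] and [6, Theorem 5.8], applied to each component. For the others see [7].

- **(D1)** A definable real function on $(0,a)$ is $C^1$ and monotone on some $(0,a')$.
- **(D2)** A definable family of nonempty sets has a definable selection.
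- **(D3)** If $\Phi$ is locally Lipschitz and definable, and $x(\cdot)$ is a $C^1$ curve, then for almost every $r$ we have $(\Phi\circ x)'(r)=Vx'(r)$ for all $V\in\partial\Phi(x(r))$.
- **(D4)** A positive semialgebraic function of one variable is asymptotic to a multiple of a power, both at $0^+$ and at $\infty$. If $f,g$ are continuous and semialgebraic on a compact set, and $g$ vanishes wherever $f$ does, then $|f|\ge c|g|^K$ for some $c,K>0$.

**Assumption 2.2.** *The set $D$ is a polyhedron. There is an o-minimal structure such that every point of $D$ has a neighborhood on which all $\hat G_\ell$ are definable.*

For $R>0$ and $0<r\le1$, define

$$\varphi_R(r)=\sup\{\|d(x,W,r)\|:\ x\in D,\ \|x\|\le R,\ \|Q(x)\|=r,\ W\in\mathcal H(x)\},$$

with $\sup\emptyset=0$. By (2.3), $\varphi_R\le3+L$.

**Proposition 2.2.** *Under Assumptions 2.1 and 2.2, for each $R$ there is $\bar r>0$ such that $\varphi_R$ is nondecreasing on $(0,\bar r)$ and*

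$$\int_0^{\bar r}\frac{\varphi_R(r)}{r}\,dr<\infty. \tag{2.4}$$

*In particular, $\varphi_R(r)\to0$ as $r\downarrow0$.*

*Proof.* By compactness of $\{x\in D:\|x\|\le R\}$, the function $\varphi_R$ is definable. If it vanishes near $0$, we are done. Otherwise it is positive near $0$. Then (D2) gives definable $x(r)$ and $W(r)$, admissible in the supremum, with

$$\|d(x(r),W(r),r)\|\ge\varphi_R(r)/2.$$

Along this curve put

$$h=H(x),\qquad q=Q(x),\qquad p=x-q,\qquad w=q-h.$$

Then $\|q(r)\|=r$ and $w\in\mathcal N_D(p)$.

The graph of $\mathcal N_D$ is a finite union of polyhedra. By definability, $z=(p,w)$ lies in a single one of them for all small $r$. Write it as $Z=\{z:a_i^Tz\le b_i,\ i\in\mathcal I\}$, and let $s_i(r)=b_i-a_i^Tz(r)\ge0$.

Choose $\bar r$ so that the functions $s_i/r$ and all components of $x$, $h$ and $q/r$ are $C^1$ and monotone on $(0,2\bar r)$. Define

$$\chi=\|x'\|+\|(q/r)'\|+\sum_{i\in\mathcal I}\max\{0,(s_i/r)'\}.$$

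This function is integrable on $(0,\bar r)$. Indeed, the components of $x$ and $q/r$ are bounded and monotone. A quotient $s_i/r$ contributes only if it is nondecreasing, and then it is bounded near $0$ because it is nonnegative.

We now extrapolate the curve along its tangent to the parameter value $0$. For a function $u$ of $r$, let

$$\mathcal Eu=u-ru'=-r^2(u/r)'.$$

The operator $\mathcal E$ is linear and fixes constants. Therefore

$$\|\mathcal Eq\|\le r^2\chi,\qquad b_i-a_i^T\mathcal Ez=\mathcal Es_i\ge-r^2\chi.$$

Hoffman's error bound for $Z$ gives a point $(\tilde p,\tilde w)\in Z$ within $O(r^2\chi)$ of $(\mathcal Ep,\mathcal Ew)$. Here and below the constants do not depend on $r$. Since $\mathcal Ep=x-rx'-\mathcal Eq$,

$$\tilde p-x=-rx'+O(r^2\chi). \tag{2.5}$$

Applying (D3) to each $\hat G_\ell$ gives $Wx'=h'$ for almost every $r$. For these $r$,

$$h+W(\tilde p-x)+\tilde w=\mathcal Eh+\mathcal Ew+O(r^2\chi)=\mathcal Eq+O(r^2\chi)=O(r^2\chi).$$

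By (2.5), $r(\tilde p-x)=O(r^2\chi)$ as well. Thus (2.2) with $\epsilon=r$ yields $\|x+d-\tilde p\|=O(r\chi)$, and (2.5) yields $\|d\|=O(r\chi)$.

It follows that $\varphi_R(r)/r=O(\chi(r))$ almost everywhere, which proves (2.4). Finally, $\varphi_R$ is monotone near $0$ by (D1). A positive nonincreasing function cannot satisfy (2.4), so $\varphi_R$ is nondecreasing after $\bar r$ is reduced. ∎

## 3. Convergence of the iterates.

We state the method with a general exponent $\theta>0$. For $\theta=1$ it is [17, Algorithm 3.1], with $\epsilon_0$ chosen as in the experiments of [17, section 5.1].

**Algorithm 3.1. PSNA($\theta$)**

**Step 0:** Fix $x^0\in D$, $\eta\in(0,1)$ and $\alpha\in(0,1/L)$. Let $k=0$.

**Step 1:** Evaluate $r_k=\|Q(x^k)\|$, and stop if $r_k=0$. Let $\epsilon_k=\min\{1,r_k^\theta\}$.

**Step 2:** Pick $W^k\in\mathcal H(x^k)$ and form $\hat x=x^k+d(x^k,W^k,\epsilon_k)$. If $\|Q(\hat x)\|\le\eta r_k$, accept $x^{k+1}=\hat x$ and skip Step 3.

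**Step 3:** Starting from $x^k$, iterate $x\mapsto\Pi_D[x-\alpha H(\Pi_D[x-\alpha H(x)])]$. Let $x^{k+1}$ be the first point with residual norm at most $\eta r_k$.

**Step 4:** Increase $k$ by one and return to Step 1.

The extragradient iteration converges to a solution and does not increase the distance to any solution [8, Lemma 12.1.10 and Theorem 12.1.11]. So Step 3 terminates, and $r_{k+1}\le\eta r_k$. We count a finite sequence as convergent.

Let $\lambda_k=\|x^{k+1}-x^k\|$ if the Newton step is accepted, and $\lambda_k=0$ otherwise. Then

$$\|x^{k+1}-\bar x\|\le\|x^k-\bar x\|+\lambda_k\qquad\text{for all }\bar x\in S. \tag{3.1}$$

The next lemma is the usual quasi-Fejér argument; compare [16].

**Lemma 3.1.** *Under Assumption 2.1, if $\sum_k\lambda_k<\infty$, then $\{x^k\}$ converges to a solution. This always happens when $\theta<1$.*

*Proof.* By (3.1), $\|x^k-\bar x\|$ converges for each $\bar x\in S$. Hence there is an accumulation point $x^*$, and it lies in $S$ because $r_k\to0$. Taking $\bar x=x^*$ proves convergence. If $\theta<1$, then (2.3) gives $\lambda_k=O(r_k^{1-\theta})$, which is summable. ∎

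**Theorem 3.2.** *Let Assumption 2.1 hold, let $D$ be a polyhedron, and let $\{x^k\}$ be generated by PSNA(1).*

*(i) If Assumption 2.2 holds and $\{x^k\}$ is bounded, then $\{x^k\}$ converges to a solution. Boundedness holds whenever $\{x\in D:\|Q(x)\|\le\delta\}$ is bounded for some $\delta>0$.*

*(ii) If each $\hat G_\ell$ is the restriction of a semialgebraic map, then $\{x^k\}$ converges to a solution $x^*$, with no boundedness assumption. Moreover, for some $C,\gamma>0$,*

$$\|x^k-x^*\|\le Cr_k^\gamma\le Cr_0^\gamma\eta^{\gamma k}.$$

*Proof.* (i) Let $\|x^k\|\le R$ for all $k$. For large $k$ we have $\epsilon_k=r_k$, and Proposition 2.2 gives

$$\lambda_k\le\varphi_R(r_k)\le\frac1{\log(1/\eta)}\int_{r_k}^{r_k/\eta}\frac{\varphi_R(r)}r\,dr.$$

The intervals $(r_k,r_k/\eta)$ are disjoint. So $\sum_k\lambda_k<\infty$ by (2.4), and Lemma 3.1 applies. The last assertion of (i) follows from $r_k\to0$.

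(ii) By (2.3) the $\lambda_k$ are bounded. Hence (3.1) gives $\|x^k\|\le ck$ for some $c>0$ and all $k\ge1$. The function $(R,r)\mapsto\varphi_R(r)$ is semialgebraic, and so is

$$\rho(R)=\sup\{\rho\in(0,1]:\ \varphi_R\le R^{-2}\text{ on }(0,\rho]\}.$$

Proposition 2.2 shows that $\rho(R)>0$. By (D4), $\rho(R)\ge R^{-K}$ for some $K$ and all large $R$. Since $r_k\le\eta^kr_0$, we eventually have $r_k<\rho(ck)$, and therefore $\lambda_k\le(ck)^{-2}$. Lemma 3.1 gives $x^k\to x^*\in S$.

Now fix a ball of radius $R$ containing the sequence. By (D4) there is $\gamma>0$ with $\varphi_R(r)=O(r^\gamma)$ and $\operatorname{dist}(x^k,S)=O(r_k^\gamma)$. Summing (3.1) with $\bar x=\Pi_S(x^k)$ gives

$$\|x^k-x^*\|\le2\operatorname{dist}(x^k,S)+\sum_{j\ge k}\lambda_j=O(r_k^\gamma).\qquad∎$$

**Corollary 3.3.** *Let Assumption 2.1 hold and let $D$ be a polyhedron. Then PSNA(1) converges to a solution in each of the following cases.*

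*(i) $G(x,y,\xi_\ell)=A(x)+B_\ell y$ with $A$ semialgebraic, and $\hat y(x,\xi_\ell)$ is the unique solution, or the least-element solution, of $0\le y\perp M_\ell y+N_\ell x+q_\ell\ge0$.*

*(ii) $G$ and $F$ are real analytic in $(x,y)$, second-stage solutions are unique for $x\in\mathcal D$, and $D$ is bounded.*

*Proof.* In (i), the graph of $\hat y(\cdot,\xi_\ell)$ is described by a first-order formula in polynomial inequalities. In (ii), it is described locally by such a formula involving the restriction of $F$ to a compact box. Apply Theorem 3.2. ∎

Here, as in [17, Assumption 2.1], the selection $\hat y$ is understood to be Lipschitz. Case (i) includes the P-matrix and Z-matrix models of [17, section 4] with semialgebraic $A$.

## 4. Smooth problems.

We now show that smoothness cannot replace definability. Any Lipschitz monotone $H$ is the reduced map of a monotone problem (1.1): take $\nu=1$, $G=H(x)$, $F=y$ and $C=\mathbb R_+$. It therefore suffices to construct $H$ and $D$. When $D$ is compact, all hypotheses of [17, Theorem 3.2] then hold.

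Suppose that $D=\mathbb R^n$ and $H(x)=rv$ with $\|v\|=1$. Taking the inner product of (2.1) with $d$, for $\epsilon=r$, gives $-v^Td\ge\|d\|^2$. The next theorem is a partial converse. Like the constructions of [5], it starts from nested convex sets.

**Theorem 4.1.** *Let $C_0\supseteq C_1\supseteq\cdots$ be closed convex sets with nonempty intersection $C_\infty$. Let $x^k$ be points with $x^{k+1}\in C_k$, and put $d_k=x^{k+1}-x^k$. Suppose that there are unit vectors $v_k$ and numbers $\delta_k>0$ with*

$$-v_k^Td_k>\|d_k\|^2,\qquad v_k^T(x^k-x)\ge\delta_k(1+\|x-x^k\|)\quad\text{for all }x\in C_k. \tag{4.1}$$

*Let $D$ be a closed convex set containing $C_\infty$ and all points $x^k$ and $x^k-v_k/2$. Let $\eta_k\in(0,\eta]$ be arbitrary.*

*Then there is a convex $f\in C^\infty(\mathbb R^n)$ with Lipschitz gradient such that, for $H=\nabla f$, we have $S=C_\infty$ and PSNA(1) started at $x^0$ generates $\{x^k\}$. Every Newton step is accepted, and $r_{k+1}\le\eta_kr_k$.*

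*Proof.* Put

$$w_k=\frac{v_k+d_k}{\sqrt{-(v_k+d_k)^Td_k}},\qquad\text{so that}\qquad v_k+(w_kw_k^T+I)d_k=0. \tag{4.2}$$

Let $g_k:\mathbb R\to\mathbb R$ be convex, equal to $s^2/2$ near $s=0$, and Lipschitz with constant $\delta_k/\|w_k\|$. Define

$$q_k(x)=\delta_k/2+v_k^T(x-x^k)+g_k\big(w_k^T(x-x^k)\big).$$

This function is convex and Lipschitz, and it is quadratic near $x^k$. We have $q_k(x^k)>0$, and (4.1) gives $q_k\le-\delta_k/2$ on $C_k$.

For each $j\ge0$, let

$$\psi_j=\max\{0,\ \operatorname{dist}(\cdot,C_j)-2^{-j},\ \gamma_{j0}q_0,\ \dots,\ \gamma_{jj}q_j\}.$$

Choose the positive numbers $\gamma_{jj},\dots,\gamma_{j0}$, in this order, so that $\gamma_{jk}q_k$ is the only maximal term at $x^k$. This is possible because $x^k\in C_i$, and hence $q_i(x^k)<0$, for $i<k$. The function $\psi_j$ is convex and Lipschitz. It vanishes at all points within some positive distance of $C_j$.

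Let $f_j=\psi_j*\kappa_j$, where $\kappa_j$ is an even smooth probability density with sufficiently small support. Then $f_j$ is convex, $f_j\ge\psi_j$ by Jensen's inequality, and $f_j$ vanishes near $C_j$. For $k\le j$, it differs from $\gamma_{jk}q_k$ by a constant near $x^k$. Each of its derivatives of positive order is bounded.

Choose $a_0,a_1,\ldots>0$ successively, so small that the derivatives of $a_jf_j$ of orders $1,\dots,j+1$ are bounded by $2^{-j}$, and

$$a_j\gamma_{j0}\le2^{-j-2},\qquad a_j\gamma_{j,k+1}\le2^{-j}\eta_ka_k\gamma_{kk}\quad\text{for }k<j. \tag{4.3}$$

All $f_j$ vanish on $C_\infty$, so $f=\sum_ja_jf_j$ converges. It is smooth, convex and nonnegative, with Lipschitz gradient. If $f(x)=0$, then $\operatorname{dist}(x,C_j)\le2^{-j}$ for all $j$, so $x\in C_\infty$. Thus $S=C_\infty$.

Since $x^k\in C_j$ for $j<k$,

$$\nabla f(x^k)=\rho_kv_k,\qquad \nabla^2f(x^k)=\rho_kw_kw_k^T,\qquad \rho_k=\sum_{j\ge k}a_j\gamma_{jk}.$$

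By (4.3), $\rho_0\le1/2$ and $\rho_{k+1}\le\eta_k\rho_k$. Hence $x^k-\rho_kv_k\in D$, and so $\|Q(x^k)\|=\rho_k$. Multiplying (4.2) by $\rho_k$ shows that the Newton step at $x^k$ is $d_k$. It passes the test in Step 2. ∎

**Corollary 4.2.** *Fix $\eta\in(0,1)$. Each of the following occurs for PSNA(1) with $H$ the Lipschitz gradient of a $C^\infty$ convex function.*

*(i) On $D=[-1,1]^n$, the iterates are any prescribed sequence with $\frac12\ge\|x^0\|>\|x^1\|>\cdots$. In particular, their accumulation points can form any nonempty closed subset of the sphere of radius $1/4$. They can also converge arbitrarily slowly to a unique solution.*

*(ii) On $D=\mathbb R^2$, the solution set is nonempty and $\|x^k\|\to\infty$.*

*Proof.* (i) Let $C_k$ be the ball of radius $\|x^{k+1}\|$ about $0$, and let $v_k=x^k/\|x^k\|$. The inequality $\|x^k+d_k\|<\|x^k\|$ gives

$$\|d_k\|^2<-2\|x^k\|\,v_k^Td_k\le-v_k^Td_k.$$

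The second condition in (4.1) holds by compactness of $C_k$.

To prescribe the accumulation set, let the norms decrease to $1/4$. Let the directions run through those of a countable dense subset, each infinitely often. For slow convergence, let the norms decrease slowly to $0$, so that $S=\{0\}$.

(ii) Take $x^k=(\log(k+3),\,2/(k+3))$ and $C_k=[0,\infty)\times[0,2/(k+4)]$. The second coordinate decreases by $\Delta_k=2/((k+3)(k+4))$, and

$$\|d_k\|^2\le(k+3)^{-2}+\Delta_k^2\le\tfrac56\Delta_k.$$

So (4.1) holds with $v_k$ proportional to $(-\tau_k,1)$, for sufficiently small $\tau_k>0$. ∎

To locate the smoothness threshold, let $1=M_0\le M_1\le\cdots$ be a sequence with $M_i/i!$ logarithmically convex. A smooth map is of *class $C^M$* if, on each compact subset of its domain, its derivatives of order $i$ are bounded by $c^{i+1}M_i$ for some $c$. By the Denjoy–Carleman theorem, this class is quasianalytic exactly when $\sum_iM_i/M_{i+1}=\infty$.

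**Corollary 4.3.** *Fix $n\ge1$ and $\eta\in(0,1)$. PSNA(1) converges for all problems satisfying Assumption 2.1 with $D$ a polytope and all $\hat G_\ell$ of class $C^M$ if and only if $C^M$ is quasianalytic.*

*Proof.* For a quasianalytic class, the restrictions of its members to compact boxes generate an o-minimal structure [14]. Theorem 3.2(i) then applies.

Suppose instead that $\sum_iM_i/M_{i+1}<\infty$. By [9, Theorem 1.3.5], for each summable sequence $b_0\ge b_1\ge\cdots>0$ there is a smooth probability density $u$, supported in $[0,\sum_ib_i]$, with

$$|u^{(i)}|\le2^i/(b_0\cdots b_i).$$

Take $b_0=\delta$ and $b_i=\min\{\delta,M_{i-1}/M_i\}$. The support shrinks to $\{0\}$ as $\delta\downarrow0$, and $|u^{(i)}|\le c_\delta2^iM_i$.

Symmetrize $u$, and use its tensor powers as the kernels $\kappa_j$ in Theorem 4.1. Logarithmic convexity gives $M_iM_{i'}\le M_{i+i'}$. Hence the derivatives of $\nabla f_j$ of order $i$ are bounded by $c_j2^iM_i$, with $c_j$ independent of $i$. If we also require $a_jc_j\le2^{-j}$, then $\nabla f$ is of class $C^M$. Corollary 4.2(i) now gives a nonconvergent sequence. ∎

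*Remark 4.4.* Finiteness of the scenario set matters even for affine data. Take a nonconvergent example from Corollary 4.2(i) with $n=1$. Multiplying $H$ by a factor in $(0,1)$ does not change its iterates. So we may assume that $\max H'+\int|H''|\le1$ on $[-1,1]$.

For each level $s>0$, give weight $ds$ to every component $(\xi^-,\xi^+)$ of $\{x\in(-1,1):H'(x)>s\}$. By the area formula, the total weight is at most one. Put the remaining weight on $\xi^-=\xi^+=0$. Then $\mathbb P(\xi^-<x<\xi^+)=H'(x)$, and so $H(x)=c+\mathbb E[\Pi_{[\xi^-,\xi^+]}(x)]$ for a constant $c$.

This is the reduced map of the monotone affine SVI with $G=y+c$, $F=y-x$ and $C(\xi)=[\xi^-,\xi^+]$. With exact expectations, PSNA(1) does not converge from the given starting point. By Theorem 3.2(ii), it converges on every finite sample of the same problem.

## 5. Semialgebraic counterexamples.

In this section the maps are semialgebraic, and we vary the exponent $\theta$ and the set $D$. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

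### 5.1. Weaker regularization.

The first example covers the value $\eta=0.9$ used in [17].

**Theorem 5.1.** *Let $\theta>1$ and $\eta\in[1/e,1)$. Choose an odd $N\ge3$ with $N\theta>N+1$, and put $A=I+2J$ and $\kappa=N/(10(N+1)^2)$. On $D=[-1,1]^3$, define*

$$H(u,t)=(\kappa t^{N+1}Au,\ t^N),\qquad u\in\mathbb R^2,\ t\in\mathbb R.$$

*Then Assumption 2.1 holds, and PSNA($\theta$) fails to converge from every $(u^0,t_0)\in D$ with $u^0\ne0$ and $t_0\ne0$.*

*Proof.* The quadratic form of $\nabla H$ at a vector $(a,b)$ is

$$\kappa t^{N+1}\|a\|^2+\kappa(N+1)t^N\,b\,a^TAu+Nt^{N-1}b^2.$$

On $(-2,2)^3$ we have $\|Au\|^2\le40$, so the choice of $\kappa$ makes this form nonnegative. The solutions are the points of $D$ with $t=0$. Also,

$$\|Q(u,t)\|=|t|^N(1+O(t^2))\quad\text{uniformly on }D.$$

By symmetry we may take $t_0>0$. Let $U=[-1,1]^2$. The Newton trial point $(u^+,t^+)$ satisfies

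$$t^+=(1-\delta)t,\qquad(\mu A+\omega I)u-(A+\omega I)u^+\in\mathcal N_U(u^+), \tag{5.1}$$

where

$$\delta=\frac1{N+\epsilon t^{1-N}},\qquad\mu=(N+1)\delta,\qquad\omega=\frac{\epsilon}{\kappa t^{N+1}}.$$

Thus $t>0$ and $u\ne0$ imply $t^+>0$ and $u^+\ne0$. Extragradient steps preserve these properties too, because $\alpha<1/3$ and $\alpha\kappa\|A\|<1/10$. So the sequence is infinite, with $u^k\ne0$ and $t_k\downarrow0$.

Now $\epsilon_k=o(t_k^{N+1})$. Hence $\delta\to1/N$, $\mu\to1+1/N$ and $\omega\to0$. The ratio of the trial residual to $r_k$ tends to $(1-1/N)^N<1/e$. Every Newton step is therefore accepted from some index on.

Suppose that $u^k\to u^*$. Passing to the limit in (5.1) gives $Au^*\in\mathcal N_U(u^*)$. A nonzero normal to $U$ at $u^*$ makes an angle of at most $\pi/4$ with $u^*$, whereas $A$ turns every nonzero vector by $\arctan2>\pi/4$. So $u^*=0$.

For large $k$, the normal cone in (5.1) is then $\{0\}$ and $\mu>1$. This gives

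$$\|u^{k+1}\|^2=\frac{(\mu+\omega)^2+4\mu^2}{(1+\omega)^2+4}\,\|u^k\|^2>\|u^k\|^2,$$

which contradicts $u^k\to0$. ∎

The remaining examples prescribe $H$ and its Newton steps along curves. We use the semialgebraic Kirszbraun theorem of Aschenbrenner and Fischer [1]: a semialgebraic nonexpansive map from a subset of $\mathbb R^n$ to $\mathbb R^n$ has a semialgebraic nonexpansive extension to $\mathbb R^n$.

**Lemma 5.2.** *For finitely many indices $i$, let $x_i(t),h_i(t)$ be polynomial curves in $\mathbb R^n$, with some coordinate of $x_i(t)$ equal to $t$. Let $d_i(t),b_i(t)$ be semialgebraic curves defined for small $t>0$. Suppose that, for all sufficiently small $s,t\ge0$,*

*(a) $(h_i(t)-h_j(s))^T(x_i(t)-x_j(s))>\|h_i(t)-h_j(s)\|^2$ whenever $(i,t)\neq(j,s)$ and $s+t>0$;*

*(b) for $t>0$, the $n\times2$ matrices $X=[x_i'(t),d_i(t)]$ and $Y=[h_i'(t),b_i(t)]$ satisfy $(Xa)^TYa>\|Ya\|^2$ for all $a\ne0$.*

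*Then there is a semialgebraic Lipschitz monotone $H:\mathbb R^n\to\mathbb R^n$ such that, for all small $t>0$, $H$ is $C^1$ near $x_i(t)$ and*

$$H(x_i(t))=h_i(t),\qquad\nabla H(x_i(t))\,d_i(t)=b_i(t).$$

*Proof.* By (b), $Y^TX$ is nonsingular. Let $P$ be the orthogonal projector onto the orthogonal complement of the range of $X$, and set

$$W=W_i(t)=Y(Y^TX)^{-1}Y^T+P.$$

Then $WX=Y$. For $u\ne0$, put $a=(Y^TX)^{-1}Y^Tu$. The vectors $a$ and $Pu$ cannot both vanish, and

$$u^TWu=(Xa)^TYa+\|Pu\|^2\ge\|Ya\|^2+\|Pu\|^2\ge\tfrac12\|Wu\|^2.$$

The left side is positive. Consequently

$$u^TWu>\tfrac13\|Wu\|^2\qquad\text{for }u\neq0. \tag{5.2}$$

Choose $\bar t>0$ so that the hypotheses hold up to $2\bar t$ and all $W_i$ are $C^1$ on $(0,2\bar t)$. Let $\pi_i$ be the coordinate with $\pi_i(x_i(t))=t$. Define

$$H_i(x)=h_i(t)+W_i(t)(x-x_i(t)),\qquad t=\pi_i(x)\in(0,2\bar t).$$

Since $W_ix_i'=h_i'$, we have $\nabla H_i(x_i(t))=W_i(t)$.

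Write $\Lambda(x,h)=x^Th-\frac13\|h\|^2$ and $z_i(t)=(x_i(t),h_i(t))$. Let $\mathcal B_{ij}$ be the closure of

$$\{(z,z')\in\operatorname{gph}H_i\times\operatorname{gph}H_j:\ \Lambda(z-z')<0\}.$$

If $s,t\in[0,\bar t]$ and $s+t>0$, then $(z_i(t),z_j(s))\notin\mathcal B_{ij}$. For $(i,t)\ne(j,s)$ this follows from (a). For $(i,t)=(j,s)$ it follows from (5.2) and the continuity of $\nabla H_i$. By (D4) there are $c,K>0$ with

$$\operatorname{dist}\big((z_i(t),z_j(s)),\mathcal B_{ij}\big)\ge c\max\{s,t\}^K.$$

Let $U_i$ be the set of $x$ such that $t=\pi_i(x)\in(0,\bar t)$ and $\|(x,H_i(x))-z_i(t)\|<ct^K/2$. This set is open and semialgebraic, and it contains $x_i(t)$ for $0<t<\bar t$.

Any two points $z,z'$ in the union of the graphs of the maps $H_i|_{U_i}$ satisfy $\Lambda(z-z')\ge0$. This says that the union is the graph of a map $H$ for which $\frac23H-I$ is nonexpansive. Extend $\frac23H-I$ by [1]. The resulting $H$ is semialgebraic, monotone and $3$-Lipschitz. ∎

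**Theorem 5.3.** *For every $\theta>1$ and $\eta\in(0,1)$, there is a semialgebraic Lipschitz monotone $H$ such that PSNA($\theta$) on $D=[-2,2]^3$, from a suitable starting point, has four accumulation points.*

*Proof.* Choose an integer $N\ge2$ with $N\theta>N+1$ and $2^{-N}<\eta$. Put

$$\sigma=\frac N{2(N+1)},\qquad B=\sigma\big(2^NI+(2^N+1)J\big),\qquad u_i=J^i(1,0)^T,$$

with $i$ taken modulo $4$. Define

$$x_i(t)=(u_i,t),\qquad h_i(t)=(t^{N+1}Bu_i,\ t^N),$$

$$d_i(t)=x_{i+1}(t/2)-x_i(t),\qquad b_i=-h_i-\|h_i\|^\theta d_i.$$

We check (a). For $i=j$ and $s<t$, its left side is at least $t^{N-1}(t-s)^2$, and its right side is $O(t^{2N-2})(t-s)^2$.

For $j=i+1$, the left side equals

$$\sigma\big((2^{N+1}+1)s^{N+1}-t^{N+1}\big)+(t^N-s^N)(t-s).$$

If $s\ge t/2$, the first term is positive and the second is nonnegative. If $s<t/2$, the second term exceeds $\frac12(1-2^{-N})t^{N+1}>\sigma t^{N+1}$. For $j=i+2$, the left side is at least $2^{N+1}\sigma(s^{N+1}+t^{N+1})$.

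By symmetry and homogeneity, the left side is at least a positive multiple of $(s+t)^{N+1}$ whenever $i\ne j$. The right side is $O((s+t)^{2N})$, so (a) holds.

For (b), we may multiply the first columns of $X$ and $Y$ by $t$. Then $\|Y\|^2=O(t^{2N})$ and

$$t^{-N-1}X^TY\longrightarrow\begin{pmatrix}N&-1\\0&\frac1{2(N+1)}\end{pmatrix}\qquad\text{as }t\downarrow0.$$

The limit is positive definite, so (b) holds.

Take $H$ from Lemma 5.2. For small $t$ we have $Q(x_i(t))=h_i(t)$. By the definition of $b_i$, the Newton trial point at $x_i(t)$ is $x_{i+1}(t/2)$. The residual ratio tends to $2^{-N}<\eta$. Starting from $x_0(t)$ with $t$ small, the iterates are therefore $(u_k,2^{-k}t)$. ∎

### 5.2. A nonpolyhedral first stage.

The superlinear convergence theorem of [17] extends to certain curved sets [17, Remark 3.4]. Theorem 3.2 does not extend to all convex semialgebraic sets. Consider the truncated second-order cone

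$$\mathcal K=\{u\in\mathbb R^3:\ u_1u_3\ge u_2^2,\ u_1\ge0,\ u_3\ge0,\ u_1+u_3\le1\}.$$

**Theorem 5.4.** *Let $D=[-1,1]\times\mathcal K\times\mathcal K\subset\mathbb R^7$. For every $\eta\in(0,1)$, there is a semialgebraic Lipschitz monotone $H$ such that PSNA(1), from a suitable starting point, has two accumulation points.*

*Proof.* Define

$$E(w)=1-\tfrac{27}{32}w(2-w)^2=\tfrac{27}{32}\big(w-\tfrac23\big)^2\big(\tfrac83-w\big).$$

Choose an integer $N\ge9$ with $\sqrt2\,(9/10)^N\le\eta$. The function $wE'(w)/E(w)$ tends to $\infty$ as $w\downarrow2/3$, and is less than $8$ at $w=9/10$. So there is $\tau\in(2/3,9/10)$ with

$$\tau E'(\tau)=NE(\tau). \tag{5.3}$$

Put $\beta=E(\tau)/2\in(0,1/2)$, and let

$$\gamma(t)=(t,t^2,t^3),\qquad\zeta(t)=\tfrac{27}{32}t^{N-3}(4t^2,-4t,1).$$

For small $t\ge0$ we have $\gamma(t)\in\mathcal K$, and $\zeta(t)^Tu\ge0$ for all $u\in\mathcal K$. Define

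$$x_+(t)=(\beta/2,\ \gamma(t),\ 0),\qquad h_+(t)=\big(t^N,\ (t^N,0,0),\ \beta\zeta(t)\big).$$

Let $x_-$ and $h_-$ be their images under the isometry $(c,u,v)\mapsto(-c,v,u)$, which preserves $D$.

Put $r(t)=\|x_+(t)-\Pi_D(x_+(t)-h_+(t))\|$. For small $t$, the three blocks of this residual have norms $t^N$, at most $t^N$, and $0$. Hence

$$t^N\le r(t)\le\sqrt2\,t^N. \tag{5.4}$$

Finally, let

$$d_\pm(t)=x_\mp(\tau t)-x_\pm(t),\qquad b_\pm(t)=-h_\pm(t)-r(t)d_\pm(t).$$

We verify the hypotheses of Lemma 5.2 from the polynomial identity

$$h_+(t)^T\big(x_-(s)-x_+(t')\big)=-\beta t^NE(s/t)-t^Nt'. \tag{5.5}$$

On a single curve, with $s<t$, the left side of (a) is at least $t^{N-1}(t-s)^2$. The right side is $O(t^{2N-8})(t-s)^2$, which is smaller for small $t$.

Between the two curves, the left side of (a) equals

$$\beta\big[t^NE(s/t)+s^NE(t/s)\big]+t^{N+1}+s^{N+1}.$$

We claim that the bracket is nonnegative. By symmetry let $w=s/t\le1$, so that the bracket is $t^N[E(w)+w^NE(1/w)]$. For $w\ge3/8$ both terms are nonnegative. For $w<3/8$,

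$$E(w)\ge E(3/8)>\tfrac18,\qquad w^NE(1/w)\ge-w^{N-3}\ge-(3/8)^6.$$

This proves the claim. The right side of (a) is $O((s+t)^{2N-6})$, so (a) holds.

For (b), differentiate (5.5) in $t$, and then set $s=\tau t$ and $t'=t$. By (5.3) the term of order $t^{N-1}$ cancels, leaving $d_+^Th_+'=-Nt^N$. Direct calculation gives

$$(x_+')^Th_+'=Nt^{N-1},\qquad (x_+')^Tb_+=O(t^N).$$

Since $\|d_+\|^2=\beta^2+O(t^2)$, (5.4) and (5.5) give

$$d_+^Tb_+=2\beta^2t^N+t^{N+1}-r(t)\|d_+\|^2\ge\tfrac12\beta^2t^N$$

for small $t$. These four estimates show that $(Xa)^TYa\ge\frac14\beta^2t^N\|a\|^2$ for small $t$. As $\|Y\|^2=O(t^{2N-8})=o(t^N)$, condition (b) holds.

Take $H$ from Lemma 5.2. At $x_\pm(t)$ the regularization parameter is $r(t)$, and

$$h_\pm+(\nabla H+r(t)I)d_\pm=0.$$

Since $x_\mp(\tau t)\in D$, this point is the Newton trial point. By (5.4),

$$r(\tau t)\le\sqrt2\,\tau^Nr(t)\le\eta r(t),$$

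so it is accepted. Starting from $x_+(t)$ with $t$ small, the iterates alternate between the two curves and accumulate at $(\pm\beta/2,0,0)$. ∎

## 6. Conclusions.

For solvable problems with Lipschitz monotone semialgebraic scenario maps and a polyhedral first stage, the whole PSNA sequence converges. Among powers of the residual, the regularization of [17] is the weakest with this property. Polyhedrality cannot be dropped, and on polytopes a Denjoy–Carleman class can replace semialgebraicity exactly when it is quasianalytic. Under its original hypotheses, the statement about accumulation points in [17, Theorem 3.2] cannot be strengthened to convergence.

Apart from Theorem 5.1, our counterexamples concern particular starting points. We have not determined whether PSNA(1) can fail to converge from almost every starting point.
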